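# On Localization of a Non-Cooperative Target with an Unknown Radiation Pattern: One Threshold Versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target of unknown power and unknown, possibly rough, radiation pattern is to be located by a planar Poisson field of non-coherent binary detectors. The pathloss exponent $\alpha\ge2$ is known, the thresholds are fixed, and the number $n$ of sensors within the range $r_0$ of the target is large. The pattern is arbitrary above an isotropic floor, subject to a total power limit. If all detectors share one threshold, the minimax root mean square error is of order $r_0(\ln n)^{-1/\alpha}$, even when the floor carries 99% of the power. If the detectors are split between any two distinct thresholds, it is of order $r_0n^{-1/2}$. This is the order of the Cramér-Rao bound for an isotropic target, and it does not depend on the power. Both rates are attained without knowledge of the power or the pattern.

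## I. Introduction

Sensors that report one bit about their received signal strength are an inexpensive means of locating a transmitter. Maximum likelihood estimators, Cramér-Rao bounds (CRB) and threshold designs for such networks are given in [1], and extended to imperfect reporting channels in [2]. Random deployments are examined in [3] and noise-free detectors in [4]. Shoari and Seyedi [5] treat non-coherent detectors in an infinite random field. They find that an unknown power does not raise the CRB for location, and that in a dense field this bound does not depend on the power. They leave open the use of different thresholds at different sensors.

These works assume that the target radiates isotropically, which a non-cooperative target need not do. The semiparametric model of [6] allows an unknown attenuation law but keeps radial symmetry. Directional emitters are treated in [7], [8] through parametric beam shapes. To our knowledge, the accuracy attainable with binary detectors under an arbitrary pattern has not been determined.

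We show that it depends sharply on whether the thresholds are identical. With a common threshold, a target can use a small part of its power to make the law of the reports almost independent of its position inside a large disc. An accuracy $\epsilon r_0$ then requires $\exp(\Theta(\epsilon^{-\alpha}))$ sensors in range. With two distinct thresholds, $\Theta(\epsilon^{-2})$ sensors are necessary and sufficient. In contrast, identical local rules are asymptotically optimal for testing between two simple hypotheses [9].

Several ingredients have precedents. Two thresholds are used in [10] to remove an unknown noise level from a scalar estimation problem. Our estimator adapts the cross relation of blind channel identification [11], with dilations in place of convolutions. Randomizing a rough nuisance function is a known lower bound technique [12], and logarithmic rates are familiar in deconvolution [13]. The new steps are a proof that the cross relation identifies the location with a linear margin, and a construction of nonnegative gains that conceal a displacement up to an exponentially small error. We first treat general binary sensors and then turn to non-coherent detectors.

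## II. Problem Formulation

Sensors form a Poisson process of density $\rho$ in $\mathbb R^2$. A target at $z$ produces power $PG(\psi)$ at unit distance in the direction $\psi$. As in [5], $T$ is the measurement time and $\sigma^2$ is the noise power. A sensor at distance $r$ and bearing $\psi$ from the target has signal-to-noise ratio (SNR)

$$a=G(\psi)\Big(\frac{r_0}{r}\Big)^{\alpha},\qquad r_0=\Big(\frac{TP}{2\sigma^2}\Big)^{1/\alpha},$$

where $\alpha\ge2$ is known. We put $n=\rho r_0^2$. The fusion center receives the position $x_i$ and the decision $d_i\in\{0,1\}$ of each sensor. The decisions are independent given the SNRs. The target lies in a known disc $\Omega$, centered at the origin, whose radius is between $r_0$ and $nr_0$.

Fix $\eta\in(0,1)$. We consider three classes $\mathcal G_1\subset\mathcal G_2\subset\mathcal G_3$.

- $\mathcal G_1$ (bounded ripple) consists of the measurable patterns with $\eta\le G\le1$.
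- $\mathcal G_2$ (isotropic floor) consists of the measurable patterns with $G\ge\eta$ and $\frac1{2\pi}\int G\,d\psi\le1$.
- $\mathcal G_3$ also allows nulls and fading. The sensors have independent gains, with a law $\mu_\psi$ that depends measurably on the bearing. At a uniformly random bearing, $\mathbb EG\le1$ and $\Pr(G\ge\eta)\ge\eta$.

The minimax mean square error, averaged over positions and noise, is

$$\mathcal R(\mathcal G)=\inf_{\hat z}\ \sup_{z\in\Omega,\ G\in\mathcal G}\mathbb E|\hat z-z|^2 .$$

Our lower bounds hold even if $P$ is known, and our estimators do not use $P$.

Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $\eta$ and the detectors. We write $B(x,r)$ for a disc. In all proofs the unit of length is $r_0$, so that $\rho=n$.

## III. Localization with Two Types of Binary Sensors

Suppose that each sensor is independently of type 1 or 2, with equal probabilities, and that the types are known. The detection probability of type $j$ increases with the SNR from a false alarm probability $P_{\mathrm F,j}<1$ to one. The corrected report

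$$Y_i=\frac{d_i-P_{\mathrm F,j}}{1-P_{\mathrm F,j}}$$

therefore has mean $\Pr(R_j\ge a^{-1/\alpha})$ for some positive random variable $R_j$, the normalized detection range. We assume that $R_j$ has a density $p_j$, that $p_1\ne p_2$, and that

$$\Pr(R_j>r)\le Cr^{-2},\tag{1}$$

$$\Xi(r_1,r_2):=p_1(r_1)p_2(r_2)-p_1(r_2)p_2(r_1)\ge0\quad\text{for }r_1>r_2.\tag{2}$$

Condition (2) says that type 1 has the longer range in the likelihood ratio order.

**Theorem 1.** *Under these assumptions there is an estimator, depending on neither the power nor the pattern, such that $\mathbb E|\hat z-z|^2\le C/\rho$ for all large $n$, all $z\in\Omega$ and all members of $\mathcal G_3$.*

To construct it, let $f_0(x)$ be the probability that the gain in the direction of $x$ is at least $|x|^\alpha$. The mean corrected report of a type $j$ sensor at $x$ is

$$f_j(x)=\mathbb E f_0\big((x-z)/R_j\big).$$

Both fields are random dilations of one unknown field about $z$. Dilations about a common point commute. Hence the residual

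$$\Delta_v(x)=\mathbb Ef_1(v+x/R_2)-\mathbb Ef_2(v+x/R_1)$$

vanishes when the candidate location $v$ equals $z$, whatever the pattern.

We must show that it does not vanish elsewhere. Let $\varphi_b$ be the centered Gaussian density with covariance $b^2I$, and put

$$m_v(y)=\int\Delta_v(x)\varphi_b(x-by)\,dx,\qquad g_S=f_0(\cdot/S)*\varphi_b .$$

**Lemma 1.** *With $h=v-z$, we have $m_v(y)=-h\cdot\nabla H(by)$, where*

$$H(x)=\iint_{r_1>r_2}\Xi(r_1,r_2)\int_{r_2}^{r_1}g_{r_1r_2}(x+th)\,dt\,dr_1dr_2 .\tag{3}$$

*Proof.* Take $R_1,R_2$ independent and let $S=R_1R_2$. Substitution gives

$$m_v(y)=\mathbb E\big[g_S(by+R_2h)-g_S(by+R_1h)\big].$$

The bracket changes sign when $R_1$ and $R_2$ are exchanged. Its expectation is therefore its integral against $\Xi$ over $r_1>r_2$. There it equals $-\int_{r_2}^{r_1}h\cdot\nabla g_S(by+th)\,dt$. The measure $\Xi\,dt\,dr_1dr_2$ in (3) has mass $\mathbb E(R_1-R_2)$, which is finite by (1) and positive by (2). Since $\nabla g_S$ is bounded, the gradient can be taken outside the integral. ∎

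The function $H$ is positive and vanishes at infinity, so it cannot be constant in the direction $h$. Appendix A makes this quantitative.

**Lemma 2.** *For each $C_1\ge1$ there is a finite set $\mathcal Y\subset\mathbb R^2$ such that*

$$c|v-z|\le\max_{y\in\mathcal Y}|m_v(y)|\le C|v-z|$$

*for all members of $\mathcal G_3$, all $b\in[1,C_1]$ and all $|v-z|\le3C_1^2$. Here $c$ and $C$ also depend on $C_1$.*

With $w_j(x)=\mathbb E[R_j^2\varphi_b(R_jx-by)]$, a change of variables shows that

$$\hat m_v(y)=\frac2\rho\Big[\sum_{\text{type }1}Y_iw_2(x_i-v)-\sum_{\text{type }2}Y_iw_1(x_i-v)\Big]\tag{4}$$

is an unbiased estimate of $m_v(y)$. The estimator has two steps, with constants $c_1,C_1$ specified in Appendix B.

1. Consider the radii $b=2^l\rho^{-1/2}$, $l=0,1,\dots$, and the centers $v_0\in\frac b2\mathbb Z^2$ within distance $b$ of $\Omega$. Choose a pair with the largest $b$ for which
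$$\frac{2}{\rho\pi b^2}\sum_{\text{type }1,\ x_i\in B(v_0,b)}Y_i\ \ge\ c_1 .\tag{5}$$
If there is no such pair, output the origin.
2. Minimize $\max_{y\in\mathcal Y}|\hat m_v(y)|$ over $v\in\rho^{-1/2}\mathbb Z^2\cap B(v_0,2C_1b)$. Project the minimizer onto $\Omega$.

Neither step depends on the unit of length, so $r_0$ is not used. The error is bounded in Appendix B, which proves Theorem 1.

## IV. Minimax Error with Non-Coherent Binary Sensors

### A. Probability of Detection

A non-coherent detector with threshold $\tau>0$ has $P_{\mathrm D}=Q(\sqrt{2a},\sqrt{2u})$, where $u=\tau/\sigma^2$ and $Q$ is the Marcum function [5]. Equivalently, $1-P_{\mathrm D}=\Pr(N_u>N_a)$ for independent Poisson variables with means $u$ and $a$. Thus $P_{\mathrm F}=e^{-u}$, and the normalized miss probability $K(a)=(1-P_{\mathrm D})/(1-P_{\mathrm F})$ satisfies

$$-K'(a)=\frac{u\,e^{-a}}{e^u-1}\sum_{m\ge0}\frac{(au)^m}{m!\,(m+1)!}.\tag{6}$$

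The sum lies between $1$ and $e^{2\sqrt{au}}$. Hence

$$|K'(a)|\le Ce^{-3a/4},\qquad ce^{-a}\le K(a)\le Ce^{-3a/4},\qquad 1-K(a)\le Ca.\tag{7}$$

The last bound gives (1). For $u_1<u_2$, the ratio of the sum in (6) at $u_2$ to that at $u_1$ is strictly increasing in $a$, because the ratio of the coefficients is increasing in $m$. This gives (2). Theorem 1 therefore applies to any two distinct thresholds.

We also need the fact that a suitable random gain makes the miss probability exactly exponential (see Appendix C).

**Lemma 3.** *There are numbers $1<s_1\le s_2\le\cdots$ with $\sum1/s_j<\infty$ such that, for independent standard exponentials $\xi_j$, the variable $W=\exp(\sum_j\xi_j/s_j)$ satisfies*

$$\mathbb EK(aW)=e^{-a}\qquad\text{for all }a\ge0.$$

### B. Minimax Error

**Theorem 2.** *Fix $\alpha\ge2$, $\eta\in(0,1)$ and the normalized thresholds $\tau/\sigma^2$.*

*(i) If the sensors are split as in Section III between two distinct thresholds, then for large $n$*

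$$\frac c\rho\le\mathcal R(\mathcal G_1)\le\mathcal R(\mathcal G_2)\le\mathcal R(\mathcal G_3)\le\frac C\rho .$$

*(ii) If all sensors share one threshold, then for large $n$*

$$\frac{c\,r_0^2}{(\ln n)^{2/\alpha}}\le\mathcal R(\mathcal G_2)\le\frac{C\,r_0^2}{(\ln n)^{2/\alpha}} .$$

*(iii) If all sensors share one threshold, then $\rho\,\mathcal R(\mathcal G_1)\to\infty$ as $n\to\infty$.*

The core of (ii) is the following construction, carried out in Appendix D. Let $\omega_\psi$ be the unit vector with bearing $\psi$.

**Lemma 4.** *There are $\varepsilon,c>0$ and, for each large $k$, a function $F_k$ on $\mathbb R^2$ with the following property. For every $|z|\le\varepsilon k^{-1/\alpha}$ there is a measurable family of gain laws $\mu_\psi$ such that*

$$\Big|\int K(Gr^{-\alpha})\,\mu_\psi(dG)-F_k(z+r\omega_\psi)\Big|\le e^{-ck}\quad\text{for all }r>0\text{ and all }\psi.\tag{8}$$

*These laws are supported in $[\eta,\infty)$. Their means are at most a constant smaller than one, and their moments of some order greater than one are uniformly bounded.*

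Since $F_k$ does not depend on $z$, all these locations produce nearly the same detection probabilities.

To convert this into a lower bound, consider two models with independent gains and with the target at $z,z'\in\Omega$. Let $\Theta(x)$ and $\Theta'(x)$ be the vectors $(\sqrt{P_{\mathrm D}},\sqrt{1-P_{\mathrm D}})$ in the two models, where $P_{\mathrm D}$ is averaged over the gain at $x$. Put

$$\mathcal H^2=\rho\int|\Theta(x)-\Theta'(x)|^2dx,$$

averaged over the sensor types if there are two. The next lemma passes from random gains to fixed patterns (see Appendix E).

**Lemma 5.** *Suppose $\mathcal H\le1/4$. If all the gain laws are supported in $[\eta,1]$, then $\mathcal R(\mathcal G_1)\ge|z-z'|^2/16$. If they have the support and moment properties of Lemma 4, then $\mathcal R(\mathcal G_2)\ge|z-z'|^2/16$.*

*Proof of Theorem 2.* (i) The upper bound is Theorem 1. For the lower bound take $G\equiv1$ in both models. Then $\Theta'$ is a translate of $\Theta$, and for each type

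$$\int|\nabla\Theta|^2dx=\frac{\pi\alpha}2\int_0^\infty\frac{(dP_{\mathrm D}/da)^2}{P_{\mathrm D}(1-P_{\mathrm D})}\,a\,da .$$

Up to a constant factor, this is the Fisher information per unit density of [5]. It is finite by (7). Hence $\mathcal H^2\le C\rho|z-z'|^2$, and Lemma 5 applies with $|z-z'|=c\rho^{-1/2}$.

(ii) Apply Lemma 4 at the two points $\pm(\varepsilon k^{-1/\alpha},0)$. On $B(0,n)$, (8) gives $|\Theta-\Theta'|^2\le4e^{-ck}$. Outside this disc, both detection probabilities are within $C|x|^{-\alpha}$ of $P_{\mathrm F}$ by (7), so $|\Theta-\Theta'|^2\le C|x|^{-2\alpha}$. Thus

$$\mathcal H^2\le Cn^3e^{-ck}+Cn^{3-2\alpha}.$$

For $k=(4/c)\ln n$ this tends to zero, and Lemma 5 gives the lower bound. The upper bound is attained by the point of $\Omega$ that is farthest from all non-detecting sensors (see Appendix F).

(iii) See Appendix G. ∎

## V. Discussion

Keep the network fixed and let the power of the target grow, with $\Omega$ as in Section II. Over $\mathcal G_2$, the root mean square error with one threshold grows as $(P/\ln P)^{1/\alpha}$. This is the order of the radius within which every sensor detects the target. The reports from outside that region improve the worst case error by at most a constant factor. With two thresholds, the error remains of the order of the sensor spacing $\rho^{-1/2}$. Thus the independence of power found in [5] survives an unknown pattern with two thresholds, and fails with one.

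The lower bounds in (ii) and (iii) use patterns that vary on a very fine angular scale, and those in (ii) also have large peaks. They make no claim about smooth patterns. The thresholds are fixed, so the theorem also does not cover a designer who knows $P$ and scales $\tau$ with it.

## VI. Conclusion

We determined the order of the minimax error for locating a target whose pattern is arbitrary above an isotropic floor. A common fixed threshold gives a logarithmic rate, while any two distinct thresholds restore the order of the isotropic CRB. The second threshold therefore reduces the required number of sensors exponentially. It remains open to find the sharp constants, the best pair of thresholds, and the exact rate of a common threshold for bounded or smooth patterns.

## Appendix A: Proof of Lemma 2

Since $0\le f_0\le1$ and $b\ge1$, the function $g_S$ and its first two derivatives are bounded by absolute constants. So $H$ and its first two derivatives are bounded by $C$. Lemma 1 gives the upper bound.

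The integral of $f_0$ over the unit disc is at least $\pi\eta^{1+2/\alpha}$. Hence $g_S(th)$ is bounded below by a positive function of $(S,t)$ that does not depend on the pattern, $b$ or $h$. By (3), $H(0)\ge c_0>0$.

By Markov's inequality, the average of $f_0$ on the circle of radius $r$ is at most $\min(1,r^{-2})$. Therefore

$$g_S(x)\le C\int_0^\infty r\min(1,S^2/r^2)\,e^{-(r-|x|)^2/2C_1^2}\,dr,$$

which tends to zero as $|x|\to\infty$. Dominated convergence in (3) gives an $L$, again independent of the pattern, $b$ and $h$, such that $H(x)\le c_0/2$ for $|x|\ge L$.

For $h\ne0$, apply the mean value theorem on the segment from $0$ to $Lh/|h|$. It yields a point $x\in B(0,L)$ with $-h\cdot\nabla H(x)\ge c_0|h|/2L$. Let $\mathcal Y$ be a sufficiently fine net of $B(0,L)$. Since $\nabla H$ is Lipschitz, the point $y\in\mathcal Y$ nearest to $x/b$ satisfies $m_v(y)\ge c_0|h|/4L$. ∎

## Appendix B: Proof of Theorem 1

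*First step.* The mean of the statistic in (5) is the average $\bar f$ of $f_1$ over $B(v_0,b)$. The integral of $f_1$ over $B(z,1/2)$ is at least $\pi\eta\,\mathbb E[\min(1/2,\eta^{1/\alpha}R_1)^2]$. Some candidate has $b\in[1,2)$ and $|v_0-z|\le b/2$, and its disc contains $B(z,1/2)$. Choose $c_1$ so small that this candidate always has $\bar f\ge2c_1$.

By (1) and $\mathbb EG^{2/\alpha}\le1$, the average of $f_1$ on the circle of radius $r$ about $z$ is at most $\min(1,Cr^{-2})$. For $b\ge1$ and $d=|v_0-z|$ it follows that

$$\bar f\le\frac C{b^2}\int_{(d-b)_+}^{d+b}\frac{dr}{1+r}\le\frac C{b+d}.$$

Choose $C_1\ge1$ so that $b\ge1$ and $\bar f\ge c_1/2$ imply $b+d\le C_1$.

By Bernstein's inequality for Poisson sums, the statistic differs from $\bar f$ by more than $c_1/2$ with probability at most $2e^{-cnb^2}$. For each $b\ge1$ there are at most $Cn^2$ centers. Thus, except with probability $Cn^2e^{-cn}$, the first step returns $1\le b\le C_1$ and $|v_0-z|\le C_1$. The error never exceeds $2n$, so the exceptional event contributes $o(1/n)$ to the risk.

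*Second step.* Only a bounded number of the radii lie in $[1,C_1]$. For these radii and $y\in\mathcal Y$, each $w_j$ is a probability density. By (1),

$$w_j(x)\le C\,\mathbb E\big[R_j^2e^{-cR_j^2|x|^2}\big]\le C\ln(2+1/|x|).$$

Hence $\int w_j^l\le C$ for $1\le l\le6$. The $l$th cumulant of the Poisson sum (4) is then $O(n^{1-l})$, and its sixth central moment is $O(n^{-3})$. Let $N(v)$ be the maximum of $|\hat m_v(y)-m_v(y)|$ over these radii and $y\in\mathcal Y$. We obtain

$$\Pr\big(N(v)\ge t/\sqrt n\big)\le Ct^{-6}.\tag{9}$$

Let $v_*$ be the grid point nearest to $z$, and let $\hat v$ be the minimizer. When the first step succeeds, $v_*$ is a candidate and all candidates lie within $3C_1^2$ of $z$. Lemma 2 and the minimizing property give

$$c|\hat v-z|\le Cn^{-1/2}+N(v_*)+N(\hat v).$$

Let $t$ exceed a large constant, and suppose $\sqrt n|\hat v-z|\ge t$. Then either $N(v_*)\ge ct/\sqrt n$, or $N(v)\ge c|v-z|$ for some grid point with $\sqrt n|v-z|\ge t$. By (9), this has probability at most

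$$Ct^{-6}+C\sum_{v:\ \sqrt n|v-z|\ge t}\big(\sqrt n|v-z|\big)^{-6}\le Ct^{-4}.$$

Projection onto $\Omega$ does not increase the error. Integration over $t$ gives $\mathbb E|\hat z-z|^2\le C/n$. ∎

## Appendix C: Proof of Lemma 3

Let $\Lambda$ have density $-K'$. Termwise integration of (6) gives, for $\operatorname{Re}s>-1$,

$$\mathbb E\Lambda^s=\Gamma(1+s)\frac{M(s)}{M(0)},\qquad M(s)={}_1F_1(1+s;2;u)=\sum_{m\ge0}\frac{(1+s)_m\,u^m}{m!\,(m+1)!}.$$

Since $|(1+s)_m|\le(2|s|)^m+(2m)^m$, the function $M$ is entire of order at most $1/2$. It grows faster than any polynomial on the positive axis.

We locate its zeros by the Sturm-Liouville argument used for diffusion hitting times [14]. The function $y(x)={}_1F_1(1+s;2;x)$ satisfies $y(0)=1$ and

$$(x^2e^{-x}y')'=(1+s)\,xe^{-x}y.$$

If $y(u)=0$, multiplication by $\bar y$ and integration give

$$(1+s)\int_0^uxe^{-x}|y|^2dx=-\int_0^ux^2e^{-x}|y'|^2dx<0 .$$

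So every zero of $M$ is real and less than $-1$. Hadamard's theorem gives an infinite product $M(s)/M(0)=\prod_j(1+s/s_j)$, with $s_j>1$ and $\sum1/s_j<\infty$.

It follows that $\mathbb EW^{-s}=M(0)/M(s)$ for imaginary $s$. Taking $W$ independent of $\Lambda$, we get $\mathbb E(\Lambda/W)^s=\Gamma(1+s)$. Thus $\Lambda/W$ is standard exponential, and $\mathbb EK(aW)=\Pr(\Lambda>aW)=e^{-a}$. ∎

## Appendix D: Proof of Lemma 4

Fix $\beta\in(0,1/50]$ with $e^{-11\beta}\ge\eta$, and fix $p$ with $1<p<\min(s_1,1+1/\alpha)$. Steps 1 and 2 solve the problem with $e^{-a}$ in place of $K(a)$. Step 3 returns to $K$. All limits are taken as $k\to\infty$ and are uniform in the location and the direction. The laws are given by explicit formulas and are measurable in these parameters.

### Step 1: Analytic perturbations of a Gaussian

Let $V(w)=w^2(\frac12+A(w))$, where $A$ is analytic on $|w|\le1/2$, real on the real axis, and bounded by a small absolute constant. We claim that, for large $k$, there is a random variable $Z_2\in[-\beta,\beta]$ with

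$$\big|\mathbb Ee^{-kwZ_2}-e^{kV(w)}\big|\le e^{-k\beta^2/4}\qquad\text{for }0\le w\le\beta/10.\tag{10}$$

By Cauchy's estimates we may assume $|V''-1|\le1/10$ and $|V'''|\le1$ on $|w|\le1/4$. In that disc,

$$\operatorname{Re}V(x+it)\le0.55x^2-0.45t^2.\tag{11}$$

For $|x|\le2\beta$ and $|y|\le\beta$, define the real number

$$I_x(y)=\frac k{2\pi}\int_{-1/8}^{1/8}e^{k[V(x+it)+(x+it)y]}\,dt .$$

By (11), the integrand has modulus at most $e^{-k/200}$ when $t=\pm1/8$. Cauchy's theorem shows that changing $x$ changes $I_x(y)$ by $O(ke^{-k/200})$.

As in the saddlepoint method [15], choose $x$ with $V'(x)=-y$. Such an $x$ exists in $[-2\beta,2\beta]$. The bracket in the exponent, minus its real value at $t=0$, is then $-V''(x)t^2/2+O(|t|^3)$ and has real part at most $-0.45t^2$. Substituting $t=s/\sqrt k$ and using dominated convergence shows that $I_x(y)>0$ for large $k$, uniformly in $y$ and $A$. Hence

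$$I_\beta(y)\ge-Cke^{-k/200}\qquad\text{for }|y|\le\beta.\tag{12}$$

Next, for $0\le w\le\beta/10$,

$$\int_{-\beta}^\beta e^{-kwy}I_\beta(y)\,dy=\frac1{2\pi i}\int_{\beta-i/8}^{\beta+i/8}e^{kV(\zeta)}\,\frac{e^{k\beta(\zeta-w)}-e^{-k\beta(\zeta-w)}}{\zeta-w}\,d\zeta .$$

By (11), the second term of the numerator contributes $O(e^{-0.35k\beta^2})$. For the first term, move the segment to $\operatorname{Re}\zeta=-\beta$. The pole at $w$ contributes $e^{kV(w)}$, and the remaining three sides contribute $O(e^{-0.45k\beta^2})$. The integral is therefore $e^{kV(w)}+O(e^{-0.35k\beta^2})$.

By (12), the same estimate holds for the positive part of $I_\beta$. The case $w=0$ shows that this part has mass $1+O(e^{-0.35k\beta^2})$. We normalize it to obtain the density of $Z_2$. Since $V(w)\le0.0055\beta^2$, (10) follows.

Taking $w=1/k$ and $w=2/k$ in (10) shows that $e^{-Z_2}\to1$ in mean square. As $Z_2$ is bounded, $Z_2\to0$ in $L^p$.

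### Step 2: The exponential detection curve

Let $S_0(w)=-w+w^{1+1/\alpha}+w^2/2$. Choose $w_*\in(0,\beta/10]$ so small that $S_0(w)\le-w/2$ on $[0,w_*]$ and $2(2w_*)^{1+1/\alpha}\le\beta w_*/2$. Define

$$F(x)=\exp\big\{kS_0(\min(w_x,w_*))\big\},\qquad w_x=\frac1{k|x|^\alpha}.$$

We claim that, for a small $\varepsilon_0>0$, every $|z|\le\varepsilon_0k^{-1/\alpha}$ and every unit vector $\omega$ admit a random variable $Z\ge1-2\beta$ with

$$\sup_{r>0}\big|\mathbb Ee^{-Zr^{-\alpha}}-F(z+r\omega)\big|\le e^{-ck},\qquad \mathbb E|Z-1|^p\to0.\tag{13}$$

Put $w=1/(kr^\alpha)$. At $x=z+r\omega$ we have

$$w_x=w\big(1+2e_1w^{1/\alpha}+e_2^2w^{2/\alpha}\big)^{-\alpha/2},$$

where $e_1=k^{1/\alpha}z\cdot\omega$ and $e_2=k^{1/\alpha}|z|$ have modulus at most $\varepsilon_0$. Therefore $D(w)=S_0(w_x)-S_0(w)$ extends analytically to the unit disc slit along $[-1,0]$. It has continuous boundary values on each side, and $|D(w)|\le C\varepsilon_0|w|^{1+1/\alpha}$.

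Apply Cauchy's formula to $D(w)/w^2$ on the slit disc. The contribution of a small circle around zero tends to zero. The slit and the unit circle give, respectively, the two terms of

$$\frac{D(w)}{w^2}=\int_0^1\frac{\gamma_1(s)}{s+w}\,ds+A(w).$$

Here $|\gamma_1(s)|\le C\varepsilon_0s^{1/\alpha-1}$, and $A$ is analytic in the unit disc with $|A|\le C\varepsilon_0$ on $|w|\le1/2$. By conjugation symmetry, $\gamma_1$ is real and $A$ is real on the real axis. We also have

$$w^{1/\alpha-1}=\int_0^\infty\frac{\gamma_0(s)}{s+w}\,ds,\qquad\gamma_0(s)=\frac{\sin(\pi/\alpha)}\pi s^{1/\alpha-1}.$$

For small $\varepsilon_0$, the function $\gamma=\gamma_0+\gamma_1\mathbf 1_{(0,1)}$ lies between $0$ and $2\gamma_0$. Consequently, for $0<w<1$,

$$S_0(w_x)=-w+J(w)+V(w),\qquad J(w)=\int_0^\infty\frac{w^2\gamma(s)}{s+w}\,ds,\tag{14}$$

where $V$ is as in Step 1 and $0\le J(w)\le2w^{1+1/\alpha}$ for all $w\ge0$.

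The identity

$$\frac{w^2}{s+w}=s^2\int_0^\infty(e^{-wy}-1+wy)e^{-sy}dy$$

puts $J$ in Lévy-Khintchine form, with a nonnegative Lévy density bounded by $Cy^{-2-1/\alpha}$. So there is a centered infinitely divisible variable $Z_1$ with $\mathbb Ee^{-kwZ_1}=e^{kJ(w)}$ for all $w\ge0$.

The function $e^{-t}-1+t$ is nonnegative, and is at least $1/e$ for $|t|\ge1$. Markov's inequality gives

$$\Pr(|Z_1|\ge y)\le\min\big\{1,\ e\,(e^{kJ(1/(ky))}-1)\big\}\le Ck^{-1/\alpha}y^{-1-1/\alpha}.$$

Thus $Z_1\to0$ in $L^p$. Also, for $0\le w\le w_*$,

$$\mathbb E\big[e^{-kwZ_1};Z_1<-\beta\big]\le e^{-k\beta w_*+kJ(w+w_*)}\le e^{-k\beta w_*/2}.\tag{15}$$

Take $Z_2$ from Step 1, independent of $Z_1$, and set

$$Z=1+\max(Z_1,-\beta)+Z_2 .$$

Then $Z\ge1-2\beta$ and $Z\to1$ in $L^p$.

If $w\le w_*/2$, then $w_x\le w_*$, and (10) and (15) give

$$\mathbb Ee^{-kwZ}=e^{-kw}\big(e^{kJ(w)}+O(e^{-ck})\big)\big(e^{kV(w)}+O(e^{-ck})\big).$$

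Here $J(w)$ and $V(w)$ are at most $w$, so by (14) the right side is $F(x)+O(e^{-ck})$. If $w>w_*/2$, then $w_x\ge w_*/4$ for small $\varepsilon_0$, and both $F(x)$ and $\mathbb Ee^{-kwZ}$ are at most $e^{-kw_*/8}$. This proves (13).

### Step 3: The non-coherent detection curve

By Lemma 3, the gain $ZW$ satisfies (8) with $F$ in place of $F_k$. However, its mean may be much larger than its minimum. We remove most of the factor $W$ by a signed mixture, and then check that the resulting law is nonnegative.

Let $f$ be the density of $\ln W$. It vanishes on the negative axis. Since $\sum1/s_j<\infty$, we have $\Pr(\ln W\le2\beta)>0$. The function $\tilde f(x)=e^{px}f(x)$ is bounded and uniformly continuous. Indeed, as $p<s_1$, it is the convolution of two square integrable functions, coming from $\xi_1$ and $\xi_2$, with a finite measure.

Let $\varepsilon=\varepsilon_0/e$ and $|z|\le\varepsilon k^{-1/\alpha}$. For $y\ge-1$, let $Z_y$ be the variable in (13) for the point $e^{-y/\alpha}z$ and the direction $\omega$, taken independent of $W$. The density of $\ln(e^yZ_yW)$ is

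$$t_y(x)=\mathbb Ef(x-y-\ln Z_y).$$

It vanishes for $x<y-3\beta$. Lemma 3 and (13) give

$$\int K(e^xr^{-\alpha})\,t_y(x)\,dx=F\big(e^{-y/\alpha}(z+r\omega)\big)+O(e^{-ck}).\tag{16}$$

Since $Z_y\to1$ in $L^p$, we also have, uniformly in $x$ and $y$,

$$e^{p(x-y)}\big|t_y(x)-f(x-y)\big|=\big|\mathbb E[Z_y^p\tilde f(x-y-\ln Z_y)]-\tilde f(x-y)\big|\to0.\tag{17}$$

Let $\chi$ be a smooth probability density supported in $[-3\beta,-2\beta]$. For an integer $j_0$ and $\theta\in(0,1)$, define

$$\nu_0=\prod_{j\le j_0}\Big(1+\frac1{s_j}\frac d{dy}\Big)\chi,\qquad \nu_1(y)=pe^{-p(y+8\beta)}\mathbf 1_{\{y\ge-8\beta\}},\qquad \nu=(1-\theta)\nu_0+\theta\nu_1 .$$

The $j$th differential factor cancels convolution with the density of $\xi_j/s_j$. Hence $\nu_0*f$ is the convolution of $\chi$ with the law of $\sum_{j>j_0}\xi_j/s_j$, and is nonnegative. Fix $j_0$ so large and $\theta$ so small that

$$\mathbb EW\int e^y\nu(y)\,dy\le e^{-2\beta}\prod_{j>j_0}\Big(1-\frac1{s_j}\Big)^{-1}+\frac{\theta p\,\mathbb EW}{p-1}<1.\tag{18}$$

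Put $q(x)=\int\nu(y)t_y(x)\,dy$. It has integral one and vanishes for $x<-11\beta$. We check that $q\ge0$.

The contribution of $\nu_0$ vanishes for $x<-6\beta$. By (17) and $\nu_0*f\ge0$, it is at least $-o(1)e^{-px}$ everywhere. The contribution of $\nu_1$ is nonnegative, and for $x\ge-6\beta$ it is at least

$$\theta\int_{x-2\beta}^x\nu_1(y)t_y(x)\,dy\ge ce^{-px}\big(\Pr(\ln W\le2\beta)-o(1)\big).$$

Thus $q$ is a probability density for large $k$.

For $\omega=\omega_\psi$, let $\mu_\psi$ be the law of a gain $G$ whose logarithm has density $q$. Then $G\ge e^{-11\beta}\ge\eta$. For $1\le p'<p$,

$$\mathbb EG^{p'}=\mathbb EW^{p'}\int e^{p'y}\nu(y)\,\mathbb EZ_y^{p'}\,dy$$

is uniformly bounded. For $p'=1$ it converges to the left side of (18). Finally, integrating (16) against $\nu$ gives (8), after decreasing $c$, with

$$F_k(x)=\int\nu(y)F(e^{-y/\alpha}x)\,dy.\qquad∎$$

## Appendix E: Proof of Lemma 5

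We use two standard facts [16, Ch. 2]. Total variation distance is at most Hellinger distance, and squared Hellinger distance is subadditive over independent observations. Conditioning on the sensor positions shows that the two data laws are within $\mathcal H\le1/4$ in total variation.

We now approximate each law, for fixed $n$, by a mixture over deterministic patterns. Divide the bearings from the target into $N$ equal sectors. Draw one independent uniform variable for each sector, and let $G(\psi)$ be the corresponding quantile of $\mu_\psi$. Each sensor's gain has the same law as before. Choose $p\in(1,2]$ such that the $p$th moments of the gains are bounded.

Given the positions and gains, the squared Hellinger distance between the report of sensor $i$ and a report at zero SNR is at most $C\min(1,a_i^2)\le Ca_i^p$. In either construction, replacing all reports outside $B(z,R)$ by independent reports at zero SNR changes the data law by at most $(CnR^{2-\alpha p})^{1/2}$. This is small for large $R$, uniformly in $N$.

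For fixed $R$, the sensors in $B(z,R)$ occupy distinct sectors with probability tending to one as $N\to\infty$. On that event their gains are independent, and the two constructions agree. The data laws therefore converge in total variation.

If the gain laws are supported in $[\eta,1]$, the random pattern lies in $\mathcal G_1$. In the other case, its angular average is the mean of $N$ independent variables with bounded $p$th moments and means bounded away from one from below. By the weak law of large numbers, the pattern lies in $\mathcal G_2$ with probability tending to one. We condition on that event.

We obtain two mixtures over the required class whose data laws are within $1/2$. Under one of them, any estimator errs by at least $|z-z'|/2$ with probability at least $1/4$. ∎

## Appendix F: Upper Bound for a Common Threshold

Let $G\in\mathcal G_2$ and $\delta=(\eta/(8\ln n))^{1/\alpha}$. Inside $B(z,\delta)$ the SNR is at least $8\ln n$. By (7), this disc contains a non-detecting sensor with probability at most $Cn^{-3}$.

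Otherwise, by the definition of $\hat z$, the open disc $B(\hat z,\delta)$ contains no such sensor either. Neither does $B(v,\delta/2)$, where $v$ is the point of $\frac\delta2\mathbb Z^2$ nearest to $\hat z$.

Fix a grid point $v$ with $d=|v-z|\ge\delta$. The rays from $z$ that pass within $\delta/4$ of $v$ have angular measure at least $\delta/2d$. Each meets $B(v,\delta/2)$ in a segment of length at least $\delta/2$, at distance at least $d/2$ from $z$. By Markov's inequality, the bearings with $G>8\pi d/\delta$ have measure at most $\delta/4d$. So $B(v,\delta/2)$ contains a set of area at least $\delta^2/16$ on which

$$a\le\frac{8\pi d}\delta\Big(\frac2d\Big)^\alpha=C\Big(\frac\delta d\Big)^{\alpha-1}\ln n .$$

If $d\ge C_2\delta$ for a large constant $C_2$, this is at most $\frac12\ln n$. By (7), the disc is then free of non-detecting sensors with probability at most $\exp(-c\sqrt n\,\delta^2)$.

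There are at most $C(n/\delta)^2$ relevant grid points. Hence $|\hat z-z|\le(C_2+1)\delta$ except with probability $Cn^{-3}$. The error is always at most $2n$, so $\mathbb E|\hat z-z|^2\le C\delta^2$. ∎

## Appendix G: Lower Bound for Bounded Ripple

Let $\mu$ be uniform on $[\eta,1]$. For a bounded function $\nu$ with $\int\nu\,d\mu=0$, put

$$P_0(r)=(1-P_{\mathrm F})\int K(gr^{-\alpha})\,\mu(dg),\qquad P_\nu(r)=(1-P_{\mathrm F})\int K(gr^{-\alpha})\,\nu(g)\,\mu(dg).$$

Let $\mathbb L=L^2(r\,dr/P_0(r))$. By the Cauchy-Schwarz inequality and (7), $P_0'\in\mathbb L$. We claim that the functions $P_\nu$ are dense in $\mathbb L$.

The Poisson representation gives $|K(a)|\le C\exp(-\operatorname{Re}a+2\sqrt{u|a|})$ for complex $a$. Also, $P_0(r)\ge c\exp(-\frac54\eta r^{-\alpha})$ by (7). Hence

$$K_g(r)=K(gr^{-\alpha})-K(r^{-\alpha})$$

is an analytic $\mathbb L$-valued function of $g$ on $\operatorname{Re}g>2\eta/3$. For real $g\ge1$ its norm is at most $Cg^{1/\alpha}$.

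Suppose that $\phi\in\mathbb L$ is orthogonal to every $P_\nu$. Then $\langle K_g,\phi\rangle$ is constant on $[\eta,1]$ and vanishes at $g=1$. By analyticity it vanishes for all $g\ge1$. Replace $g$ by $gW$ and take expectations, which is allowed because $\mathbb EW<\infty$. Using Lemma 3 and subtracting the identities for $g$ and $g+1$, we get

$$\int_0^\infty e^{-gr^{-\alpha}}\big(1-e^{-r^{-\alpha}}\big)\frac{\phi(r)}{P_0(r)}\,r\,dr=0\qquad\text{for all }g\ge1.$$

Uniqueness of Laplace transforms gives $\phi=0$. This proves the claim.

For small $t$, compare two models. In the first, the target is at the origin with gain laws $(1+t\nu(g)\cos\psi)\mu(dg)$. Its miss probability is $P_0(r)+tP_\nu(r)\cos\psi$. In the second, the target is at $(-t,0)$ with gain law $\mu$. Its miss probability has derivative $P_0'(r)\cos\psi$ at $t=0$.

In both models $\Theta$ is differentiable in $t$ at zero in the $L^2$ sense. For the first this follows from dominated convergence, since $|P_\nu|\le\|\nu\|_\infty P_0$. For the second it follows from $\nabla\Theta\in L^2$. Since detection probabilities are at least $P_{\mathrm F}$, we obtain

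$$\mathcal H^2\le n\big(Ct^2\|P_0'-P_\nu\|_{\mathbb L}^2+o(t^2)\big).$$

Given any $L>0$, choose $\nu$ with $CL^2\|P_0'-P_\nu\|_{\mathbb L}^2\le1/32$, and take $t=L/\sqrt n$. For large $n$, Lemma 5 gives $n\mathcal R(\mathcal G_1)\ge L^2/16$. Since $L$ is arbitrary, Theorem 2(iii) follows. ∎
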